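\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{thm-restate}
\usepackage[colorlinks]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\BH}{\textsf{BH}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\cube}[1]{\{-1,1\}^{#1}}
\newcommand{\cH}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\op}{\mathrm{op}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{dfn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}

\title{Lower bounds for learning nearly low-degree quantum objects}
\author{Claude}
\date{Autonomous unpublished manuscript}

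\begin{document}
\maketitle

\begin{abstract}
Arunachalam, Dutt, Escudero Guti\'errez and Palazuelos used Bohnenblust--Hille inequalities to learn degree-$d$ unitaries and channels to $\ell_2$-error $\eps$ with $2^{O(d^2+d\log(1/\eps))}$ queries. We study how far such algorithms can be improved. For large $d$ and $\eps\le 1/20$ we prove the following. $(i)$~If the unitary or channel is only promised to be within $(\eps/2^d)^K$ of degree $d$ (in operator or diamond norm, for any fixed $K\geq1$), then the query complexity is $2^{\Theta(d^2+d\log(1/\eps))}$, so both terms in their exponent are necessary. $(ii)$~There is a Hermitian unitary within $2^{-\Omega(d^2+d\log(1/\eps))}$ of degree $d$ that is $\eps$-far from every unitary and every channel of degree up to $(2^d/\eps)^{\Omega(1)}$. For channels, this closeness is optimal up to the constant in the exponent. We also prove that $(iii)$~for each fixed $d\ge2$, learning a bounded degree-$d$ polynomial from its controlled block-encoding takes $\Theta(1/\eps^{2d})$ queries. The lower bounds hold against adaptive algorithms once the number of qubits is large enough. They do not cover unitaries and channels of degree exactly $d$.
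\end{abstract}

\section{Introduction}
Low-degree approximation has been a basic tool of learning theory since Linial, Mansour and Nisan~\cite{LMN}. Their algorithm estimates all the roughly $n^d$ Fourier coefficients of degree at most $d$. Eskenazis and Ivanisvili~\cite{EI} showed that for bounded polynomials most of this work is unnecessary. By the Bohnenblust--Hille ($\BH$) inequality, the number of coefficients that matter does not depend on $n$. Non-commutative $\BH$ inequalities carried this idea over to quantum observables~\cite{HCP,VZ}.

Arunachalam, Dutt, Escudero Guti\'errez and Palazuelos~\cite{ADEP} removed $n$ from the query complexity altogether. They learn unitaries and channels of Pauli degree $d$ to $\ell_2$-error $\eps$ with
\begin{equation}\label{eq:adep}
2^{O(d^2+d\log(1/\eps))}
\end{equation}
queries, and block-encoded polynomials of degree $d$ with $\widetilde O_d(1/\eps^{2d+4})$ queries. The only lower bounds that we know of for these problems are inherited from juntas~\cite{CNY,BY}, and are singly exponential in $d$. They explain neither the $d^2$ nor the growing power of $1/\eps$. The non-commutative $\BH$ constant is now known to be exponential in $d$ (see~\cite{SVZ}), which limits the analysis behind \eqref{eq:adep}. But a single operator with many large coefficients says nothing about other algorithms. This leads to our question.

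\begin{quote}
\centering
\emph{Is the query complexity given by the $\BH$ inequality necessary, or can a different learner do better?}
\end{quote}

We show that it is necessary, up to the constant in the exponent, for every learner of unitaries or channels that tolerates an error of $\mathrm{poly}(\eps/2^d)$ in the low-degree promise. The algorithms of~\cite{ADEP} have this tolerance, and one of their motivating examples, short-time Hamiltonian evolution, is only approximately of low degree. For block-encoded polynomials we keep the exact promise and find the optimal dependence on $\eps$. Throughout, logarithms are in base $2$ and
$$\Lambda:=d+\log(1/\eps),$$
so that \eqref{eq:adep} reads $2^{O(d\Lambda)}$.

\subsection{Technical contribution: Many unitaries close to degree $d$}
All our lower bounds come from one family. Take anticommuting Pauli strings $\gamma_0,\dots,\gamma_r$ and random low-degree polynomials $p_1,\dots,p_r$ on a Boolean cube. Put $s=\sum_ap_a^2$ and
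$$U=\gamma_0\otimes\Diag(\sqrt{1-s})+\sum_{a=1}^r\gamma_a\otimes\Diag(p_a).$$
Whenever $s\le1$ this is a Hermitian unitary, that is, a quantum Boolean function in the sense of~\cite{MO}. Only the square root has high degree. There are $2^{\Omega(d)}$ anticommuting strings of weight $d/4$, so $s$ can be a sum of exponentially many independent terms. It is then almost constant, even on a cube of exponential dimension, and a few terms of a Taylor series approximate $\sqrt{1-s}$ extremely well. This leaves room for $2^{\Omega(d\Lambda)}$ independent random signs, most of which a learner has to recover.

Two ingredients come from earlier work. Pairing anticommuting strings with commuting polynomials is the idea behind the exponential lower bound on the non-commutative $\BH$ constant; see Slote, Volberg and Zhang~\cite[Section~4.1]{SVZ} and the reference they follow. There the polynomials are explicit, built from Hadamard matrices, and $s$ is exactly constant. Random signs are the classical Kahane--Salem--Zygmund way of showing that the $\BH$ exponent is sharp~\cite{Kahane}.

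\subsection{Result 1: Learning unitaries and channels}
We relax the low-degree promise in strong norms, which makes our lower bounds stronger.

\begin{dfn}
A unitary $U$ is \emph{$\eta$-close to degree $d$} if $\norm{U-M}_\op\le\eta$ for some matrix $M$ of degree at most $d$. A channel $\Phi$ is \emph{$\eta$-close to degree $d$} if $\norm{\Phi-\Psi}_\diamond\le\eta$ for some superoperator $\Psi$ of degree at most $d$.
\end{dfn}

An algorithm \emph{$\eps$-learns} a class if, for every member, it outputs an approximation with $\ell_2$-error at most $\eps$ with probability at least $2/3$. It may be adaptive and use any amount of quantum memory, and its queries to a unitary may be controlled or inverted.

\begin{restatable}{theorem}{thmlearn}\label{thm:learn}
There are constants $c,C>0$ such that the following holds. Let $K\ge1$ and $d\ge CK$ be integers, let $0<\eps\le1/20$, and put $\eta=(\eps/2^d)^K$. For $n\ge2^d/\eps$, every algorithm that $\eps$-learns the $n$-qubit Hermitian unitaries that are $\eta$-close to degree $d$ makes at least
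$$2^{c(d^2+d\log(1/\eps))/K}$$
queries. The same holds for the $n$-qubit channels that are $\eta$-close to degree $d$. In both cases $2^{C(d^2+d\log(1/\eps))}$ queries suffice, for every $n$.
\end{restatable}

The upper bound is the algorithm of~\cite{ADEP}, whose tolerance we check. The lower bound is new. For example, with $\eps=1/20$ and a unitary within $2^{-100d}$ of degree $d$, one needs $2^{\Omega(d^2)}$ queries.

\paragraph{Remark on exact degree.} The same family gives lower bounds for two classes whose degree is exactly at most $d$ (Proposition~\ref{prop:exact}). Bounded observables, accessed through a block-encoding, require $2^{\Omega(d\Lambda)}$ queries. Quantum operations that may fail with probability $(\eps/2^d)^K$ require $2^{\Omega(d\Lambda/K)}$ queries.

\subsection{Result 2: Rounding to exact low degree}
One might expect a unitary that is so close to degree $d$ to be near a unitary, or at least a channel, whose degree is truly small. Classically much more is true: a Boolean function within $1/3$ of a degree-$d$ polynomial in the supremum norm itself has degree $\mathrm{poly}(d)$~\cite{NS}. The quantum statement fails by an exponential margin, and we find the scale at which rounding to a channel becomes possible. Write $\Phi_U(\rho)=U\rho U^*$.

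\begin{restatable}{theorem}{thmround}\label{thm:round}
There are constants $c,C>0$ such that the following holds for all $d\ge C$ and $0<\eps\le1/20$.
\begin{enumerate}
\item[(a)] There is a Hermitian unitary $U$ that is $2^{-cd\Lambda}$-close to degree $d$, such that $\norm{U-W}_2>\eps$ and $\norm{\Phi_U-\Phi}_2>\eps$ for all unitaries $W$ and all channels $\Phi$ of degree at most $(2^d/\eps)^c$.
\item[(b)] If a unitary $U$ is $2^{-Cd\Lambda}$-close to degree $d$, then $\norm{\Phi_U-\Phi}_2\le\eps$ for some channel $\Phi$ of degree at most $2d$.
\end{enumerate}
\end{restatable}

For (a) we view trace preservation as a sum-of-squares identity. The pseudo-expectations of Grigoriev~\cite{Gri} and Schoenebeck~\cite{Sch} then show that a low-degree channel has small $\ell_1$-mass on any expanding family of monomials. Our construction can put large mass on any family we choose.

\subsection{Result 3: Learning block-encoded polynomials}
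Following~\cite{ADEP}, we access a polynomial $p:\cube n\to[-1,1]$ through the unitary\footnote{The formula in~\cite{ADEP} is printed with $1-p^2$ in place of $\sqrt{1-p^2}$. The square root is needed for unitarity. Our algorithm works with any block-encoding of $\Diag(p)$.}
$$U_p=Z\otimes\Diag(p)+Y\otimes\Diag(\sqrt{1-p^2}).$$

\begin{restatable}{theorem}{thmpoly}\label{thm:poly}
There are constants $c,C>0$ such that the following holds. Let $d\ge2$, $0<\eps\le c/\sqrt d$ and $n\ge1/\eps^2$. The number $T$ of queries to controlled-$U_p$ needed to $\eps$-learn the polynomials $p:\cube n\to[-1,1]$ of degree at most $d$ satisfies
$$(c/d)^d\,\eps^{-2d}\le T\le C^{d^2}\eps^{-2d}.$$
\end{restatable}

Thus the exponent $2d+4$ from the proof of~\cite[Proposition~8]{ADEP} can be lowered to $2d$ and no further, and there are no logarithmic factors. Our algorithm has a worse dependence on $d$ than theirs. Better $\BH$ constants for the cube, such as the recent polynomial bound~\cite{Iva}, do not change the power of $\eps$. We gain by estimating a whole gradient at once, as in the algorithms of Jordan~\cite{Jor} and Gily\'en, Arunachalam and Wiebe~\cite{GAW}. Montanaro~\cite{Mon} used derivatives in a similar way to learn polynomials over finite fields.

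\paragraph{Future directions.} We do not determine the complexity of learning unitaries and channels of degree exactly $d$. Theorem~\ref{thm:learn} says that an algorithm with $2^{o(d\Lambda)}$ queries would have to exploit exactness, and Theorem~\ref{thm:round} shows that there is extra structure to exploit. We also do not know whether the factor $1/K$ in Theorem~\ref{thm:learn} is right when $K$ grows with $d$.

\section{Preliminaries}
The letters $c,C$ denote positive absolute constants that may change from line to line.

\subsection{Fourier and Pauli analysis}
\paragraph{Functions.} A function on $\cube m$, with scalar or vector values, expands as $f=\sum_{S\subseteq[m]}\widehat f(S)\chi_S$, where $\chi_S(x)=\prod_{i\in S}x_i$. We identify $f$ with this multilinear polynomial. For scalar $f$ we put $\norm f_2^2=\sum_S|\widehat f(S)|^2$ and $\Inf_i(f)=\sum_{S\ni i}|\widehat f(S)|^2$. We label the computational basis of $m$ qubits by $\cube m$ and write $\Diag(f)=\sum_xf(x)\ket x\bra x$. Thus $\Diag(\chi_S)=Z_S$, the Pauli string with $Z$ on $S$. We define $X_S$ likewise.

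\paragraph{Operators.} A matrix on $n$ qubits expands as $M=\sum_P\widehat M(P)P$ over the Pauli strings $P\in\{I,X,Y,Z\}^{\otimes n}$. The weight $|P|$ is the number of non-identity factors, and the degree of $M$ is the largest weight that appears. We use the inner product $\langle A,B\rangle=2^{-n}\Tr[A^*B]$, so that $\norm M_2^2=\sum_P|\widehat M(P)|^2\le\norm M_\op^2$. We put $\Inf_i(M)=\sum_{P:P_i\ne I}|\widehat M(P)|^2$.

\paragraph{Superoperators.} A superoperator expands as $\Phi(\rho)=\sum_{P,Q}\widehat\Phi(P,Q)P\rho Q$. Its degree is the largest $|P|+|Q|$ that appears, and $\norm\Phi_2^2=\sum_{P,Q}|\widehat\Phi(P,Q)|^2$. The matrix $\widehat\Phi$ is the normalized Choi matrix written in the Bell basis, so $\norm\Phi_2\le\norm\Phi_\diamond$. If $\Phi$ has Kraus operators $A_e$, then
\begin{equation}\label{eq:kraus}
\widehat\Phi(P,Q)=\sum_e\widehat A_e(P)\overline{\widehat A_e(Q)}.
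\end{equation}
For a channel, $\widehat\Phi$ is positive semidefinite with trace $1$. By \eqref{eq:kraus}, a channel has degree at most $2D$ if and only if all its Kraus operators have degree at most $D$. We write $\Phi_M(\rho)=M\rho M^*$ for any matrix $M$.

\begin{fact}[\cite{JKMN}]\label{fact:anti}
There are $3^h$ pairwise anticommuting Pauli strings of weight $h$ on $(3^h-1)/2$ qubits.
\end{fact}
To see this, put a qubit at each internal node of a ternary tree of depth $h$, label its three outgoing edges $X,Y,Z$, and read one string off each path from the root to a leaf.

\subsection{Bohnenblust--Hille and influence inequalities}
\begin{fact}[\cite{VZ,ADEP}]\label{fact:BH}
If a matrix $M$ and a superoperator $\Psi$ have degree at most $d$, then
$$\norm{\widehat M}_{\frac{2d}{d+1}}\le C^d\norm M_\op\qquad\text{and}\qquad\norm{\widehat\Psi}_{\frac{2d}{d+1}}\le C^d\norm\Psi_{S_1\to S_\infty}\le C^d\norm\Psi_\diamond,$$
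where the norms on the left are entrywise.
\end{fact}

\begin{fact}[{\cite[Section 4]{DMP}}]\label{fact:inf}
If $p:\cube n\to[-1,1]$ has degree at most $d$, then $\sum_i\sqrt{\Inf_i(p)}\le d^2e^d$.
\end{fact}

The reduction of~\cite{VZ} transfers Fact~\ref{fact:inf} to a matrix $M$ of degree at most $d$. For $y\in\cube{3n}$, consider the state $\rho_y=\bigotimes_i\frac12\big(I+\frac13(y_{i,X}X+y_{i,Y}Y+y_{i,Z}Z)\big)$. The polynomial
$$\Tr[M\rho_y]=\sum_P3^{-|P|}\widehat M(P)\prod_{i:P_i\ne I}y_{i,P_i}$$
is bounded by $\norm M_\op$. Applying Fact~\ref{fact:inf} to its real and imaginary parts gives
\begin{equation}\label{eq:matinf}
\sum_i\sqrt{\Inf_i(M)}\le2d^2(3e)^d\norm M_\op.
\end{equation}

\section{A family of nearly low-degree unitaries}\label{sec:family}
In this section we define the hard family, show that it is close to low degree, and bound the number of queries needed to learn it.

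\subsection{The construction}
The construction takes the following data:
\begin{itemize}
\item pairwise anticommuting Pauli strings $\gamma_0,\dots,\gamma_r$ of weight at most $h$, with $r\geq1$;
\item a family $\cH$ of $N$ subsets of $[m]$, each of size at most $j$;
\item a number $\theta\in(0,1/4]$.
\end{itemize}
Put $R=rN$. For $z\in\cube{[r]\times\cH}$ and $a\in[r]$, define functions on $\cube m$ by
$$p_{z,a}=\frac\theta{\sqrt R}\sum_{S\in\cH}z_{a,S}\,\chi_S,\qquad s_z=\sum_{a=1}^rp_{z,a}^2.$$
Let $C_0\ge1$ be a sufficiently large absolute constant and put
$$w=C_0\,\theta^2m/\sqrt r.$$
We call $z$ \emph{good} if $|s_z(x)-\theta^2|\le w$ for every $x\in\cube m$.

\begin{lemma}\label{lem:good}
At least half of all $z$ are good.
\end{lemma}
\begin{proof}
Fix $x$ and let $z$ be uniform. Then $s_z(x)/\theta^2=\frac1r\sum_ag_a^2$, where the $g_a=N^{-1/2}\sum_Sz_{a,S}\chi_S(x)$ are independent normalized Rademacher sums. Each $g_a^2$ has mean $1$ and subexponential norm $O(1)$. Bernstein's concentration inequality~\cite[Theorem~2.8.1]{Ver} gives
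$$\Pr\Big[|s_z(x)/\theta^2-1|>C\big(\sqrt{t/r}+t/r\big)\Big]\le2e^{-t}.$$
Take $t=m+2$, so that $\sqrt{t/r}+t/r\le6m/\sqrt r$. A union bound over $x$ leaves a failure probability of at most $2^{m+1}e^{-m-2}<1/2$.
\end{proof}

From now on we assume that $w\le1/8$. Then $s_z\le1/4$ for good $z$, and we can define
\begin{equation}\label{eq:Uz}
U_z=\gamma_0\otimes\Diag(\sqrt{1-s_z})+\sum_{a=1}^r\gamma_a\otimes\Diag(p_{z,a}).
\end{equation}
Anticommutation gives $(\sum_at_a\gamma_a)^2=(\sum_at_a^2)I$ for real $t_a$. Hence $U_z$ is a Hermitian unitary. Put $\beta_z=\widehat U_z(\gamma_0\otimes I)=\E_x\sqrt{1-s_z(x)}\ge\sqrt3/2$. For $a\in[r]$ and $S\in\cH$ we have
\begin{equation}\label{eq:coeff}
\widehat U_z(\gamma_a\otimes Z_S)=\frac{\theta z_{a,S}}{\sqrt R},\qquad
\widehat\Phi_{U_z}(\gamma_a\otimes Z_S,\gamma_0\otimes I)=\frac{\beta_z\theta z_{a,S}}{\sqrt R}.
\end{equation}

\begin{lemma}\label{lem:taylor}
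For every good $z$ and every integer $L\ge1$ there is a matrix $M_z$ of degree at most $h+2jL$ with $\norm{U_z-M_z}_\op\le(2w)^L$. It is obtained from \eqref{eq:Uz} by replacing $\sqrt{1-s_z}$ with another real function.
\end{lemma}
\begin{proof}
Let $u=(s_z-\theta^2)/(1-\theta^2)$. This polynomial has degree at most $2j$, and $|u|\le2w\le1/4$. We have
$$\sqrt{1-s_z}=\sqrt{1-\theta^2}\,\sum_{k\ge0}\binom{1/2}k(-u)^k.$$
Define $M_z$ by keeping the terms with $k\le L$. Since $|\binom{1/2}k|\le1$, the error at every point is at most $\sum_{k>L}(2w)^k\le(2w)^L$.
\end{proof}

\subsection{A query lower bound}
We adapt the dimension-counting argument of Farhi, Goldstone, Gutmann and Sipser~\cite{FGGS}. Our oracle is not a low-degree polynomial in $z$, but its power series converges fast enough for the argument to work.

\begin{lemma}\label{lem:query}
Suppose that an algorithm makes $T$ queries to controlled-$U_z$. Suppose that for every good $z$, with probability at least $2/3$, it outputs a vector within Euclidean distance $\eps$ of $\lambda_zz/\sqrt R$, where $\lambda_z\ge4\eps$. Then $T\ge R/64-3$.
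\end{lemma}
\begin{proof}
Let $z'$ be the vector of signs of the real parts of the output. Each wrong sign contributes at least $16\eps^2/R$ to the squared error. So with probability at least $2/3$, the Hamming distance between $z'$ and $z$ is at most $R/16$. After purifying the algorithm, we may assume that it prepares a state $\psi_z$ by alternating queries with fixed unitaries, and then measures a POVM $\{E_{z'}\}$. Inverse queries need no separate treatment because $U_z=U_z^*$.

Expanding $\sqrt{1-s_z}$ in powers of $s_z$ writes controlled-$U_z$ as $\sum_{k\ge0}W_k(z)$, where $W_k$ is a matrix-valued homogeneous polynomial of degree $k$ in $z$. Here $W_0$ is controlled-$\gamma_0$. For good $z$ we have $\norm{W_1(z)}_\op=\max_x\sqrt{s_z(x)}\le1/2$ and $\norm{W_{2k}(z)}_\op\le4^{-k}$, and the other terms vanish. Therefore $\sum_k(3/2)^k\norm{W_k(z)}_\op\le4$. Multiplying out the $T$ queries gives $\psi_z=\sum_k\psi_k(z)$, with $\psi_k$ homogeneous of degree $k$ and
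$$\sum_k(3/2)^k\norm{\psi_k(z)}\le4^T.$$
Put $k_0=4T+12$. The terms with $k>k_0$ have total norm at most $4^T(2/3)^{k_0}<1/100$. The remaining terms form a vector-valued polynomial of degree at most $k_0$ on $\cube R$. Its Fourier coefficients span a subspace $\mathcal S$, independent of $z$, with $\dim\mathcal S\le\sum_{k\le k_0}\binom Rk$.

Let $\Pi$ be the projector onto $\mathcal S$. For good $z$ we have $\norm{\psi_z-\Pi\psi_z}\le1/100$, and so
$$\sum_{z':\,\mathrm{dist}(z,z')\le R/16}\langle\Pi\psi_z,E_{z'}\Pi\psi_z\rangle\ge\frac23-\frac2{100}\ge\frac12.$$
We sum this over the good $z$. Each term is at most $\Tr[\Pi E_{z'}]$, and a Hamming ball of radius $R/16$ has at most $2^{0.34R}$ points. With Lemma~\ref{lem:good} we obtain
\begin{equation}\label{eq:count}
2^R/4\le2^{0.34R}\sum_{z'}\Tr[\Pi E_{z'}]=2^{0.34R}\dim\mathcal S.
\end{equation}
If $k_0\le R/16$, then $R\ge192$ and $\dim\mathcal S\le2^{0.34R}$, which contradicts \eqref{eq:count}. Hence $4T+12>R/16$.
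\end{proof}

\subsection{Choice of parameters}\label{sec:param}
In Sections~\ref{sec:learn} and~\ref{sec:round} we take
$$\theta=5\eps,\qquad h=\lfloor d/4\rfloor,\qquad r=2^h,\qquad m=\lfloor2^{\Lambda/20}\rfloor,$$
with the strings $\gamma_a$ given by Fact~\ref{fact:anti}. Then $\theta^2/\sqrt r\le36\,\eps^22^{-d/8}\le36\cdot2^{-\Lambda/8}$. Since $\Lambda\ge d$, for all $d$ above an absolute constant we have
\begin{equation}\label{eq:param}
2w\le2^{-\Lambda/20}\le1/4,\qquad m/d\ge2^{\Lambda/40},\qquad r/\eps^2\le2^{2\Lambda}\le m^{41}.
\end{equation}
The construction uses at most $3^h+m\le2^d/\eps$ qubits. Adding idle qubits changes neither the Pauli coefficients nor the closeness to degree $d$.

\section{Learning nearly low-degree unitaries and channels}\label{sec:learn}
In this section we prove Theorem~\ref{thm:learn} and its two variants with exact degree.

\thmlearn*

\begin{proof}[Proof of the lower bound]
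Let $L=40K$ and $j=\lfloor d/(320K)\rfloor$. We may assume $d\ge1280K$, so that $j\ge4$ and $j\ge d/(640K)$. Let $\cH$ consist of all $j$-element subsets of $[m]$. By \eqref{eq:param},
\begin{equation}\label{eq:N}
N\ge(m/j)^j\ge2^{\Lambda j/40}.
\end{equation}
For good $z$, Lemma~\ref{lem:taylor} gives a matrix $M_z$ of degree at most $h+2jL\le d/2$ with
$$\norm{U_z-M_z}_\op\le2^{-2K\Lambda}=\eta^2.$$
The superoperator $\Phi_{M_z}$ has degree at most $d$, and $\norm{\Phi_{U_z}-\Phi_{M_z}}_\diamond\le\eta^2(2+\eta^2)\le\eta$. So both $U_z$ and $\Phi_{U_z}$ are $\eta$-close to degree $d$.

A query to $\Phi_{U_z}$ can be simulated with a query to $U_z$. Given a learner for either class, we read off from its output the coefficients listed in \eqref{eq:coeff}. This meets the hypothesis of Lemma~\ref{lem:query}, with $\lambda_z=\theta$ for unitaries and $\lambda_z=\beta_z\theta\ge4\eps$ for channels. Hence $T\ge N/64-3\ge2^{cd\Lambda/K}$.
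\end{proof}

\begin{proof}[Proof of the upper bound]
Let $v$ be the vector of Pauli coefficients of the unknown unitary or channel. By Fact~\ref{fact:BH} we can write $v=u+e$, with $\norm u_{2d/(d+1)}\le2C^d$ and $\norm e_2\le\eta\le\eps/4$. Put $\tau=(\eps/(8C^d))^{d+1}$. If $|v_i|\le\tau$, then $|v_i|\le\min(\tau,|u_i|)+|e_i|$. Therefore
$$\Big(\sum_{i:|v_i|\le\tau}|v_i|^2\Big)^{1/2}\le\tau^{\frac1{d+1}}\norm u_{\frac{2d}{d+1}}^{\frac d{d+1}}+\frac\eps4\le\frac\eps2.$$
We now run the algorithm of~\cite{ADEP}. Measuring the Choi state in the Bell basis returns $P$ with probability $\pi(P)=|\widehat U(P)|^2$ or $\pi(P)=\widehat\Phi(P,P)$. Since $|\widehat\Phi(P,Q)|^2\le\pi(P)\pi(Q)$, a coefficient larger than $\tau$ involves only strings of probability greater than $\tau^2$. With probability $9/10$, all such strings appear among $t=O(\tau^{-2}\log(1/\tau))$ samples.

At most $t^2$ coefficients are indexed by sampled strings. The Hadamard and SWAP tests of~\cite{ADEP} estimate one coefficient to accuracy $\xi$, with failure probability $\delta$, using $O(\xi^{-2}\log(1/\delta))$ queries, and they need no assumption on the degree. Use them with $\xi=\eps/(2t)$ and $\delta=1/(10t^2)$, and set all other coefficients to zero. The total error is at most $\eps$, and the number of queries is $\mathrm{poly}(t/\eps)=2^{O(d\Lambda)}$.
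\end{proof}

\begin{proposition}\label{prop:exact}
Let $K,d,\eps,\eta,n$ be as in Theorem~\ref{thm:learn}, with $n\ge2^d/\eps$.
\begin{enumerate}
\item[(a)] To $\eps$-learn the Hermitian matrices $H$ of degree at most $d$ with $\norm H_\op\le1$, from the controlled block-encoding $Z\otimes H+Y\otimes\sqrt{I-H^2}$, one needs $2^{cd\Lambda}$ queries.
\item[(b)] To $\eps$-learn the operations $\Phi_M$ of degree at most $d$ with $(1-\eta)I\preceq M^*M\preceq I$, from applications of the isometry $M\otimes\ket0+\sqrt{I-M^*M}\otimes\ket1$, one needs $2^{cd\Lambda/K}$ queries.
\end{enumerate}
\end{proposition}
\begin{proof}
We use the family from the proof of the lower bound. For (a), take $K=1$ and $H_z=\sum_{a\ge1}\gamma_a\otimes\Diag(p_{z,a})$. Its block-encoding is the unitary \eqref{eq:Uz} built from the anticommuting strings $Y\otimes I,Z\otimes\gamma_1,\dots,Z\otimes\gamma_r$. So Lemma~\ref{lem:query} applies with $\lambda_z=\theta$.

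For (b), take $M=M_z/(1+\eta^2)$. Then $(1-4\eta^2)I\preceq M^2\preceq I$, and $4\eta^2\le\eta$. The coefficients of $\Phi_M$ in the positions of \eqref{eq:coeff} are $\lambda_zz/\sqrt R$, with $\lambda_z\ge(\beta_z-\eta^2)\theta/(1+\eta^2)^2\ge4\eps$. By anticommutation, $M^2$ has the form $I\otimes\Diag(f)$. So the isometry lies in the span of the $(r+2)2^m$ operators $\gamma_a\otimes\ket x\bra x\otimes\ket0$ and $I\otimes\ket x\bra x\otimes\ket1$. The final states of a $T$-query algorithm therefore lie in a subspace $\mathcal S$ of dimension at most $((r+2)2^m)^T$. The argument leading to \eqref{eq:count} gives $T(m+\log(r+2))\ge0.66R-2\ge R/2$. Hence $T\ge N/(6m)\ge2^{\Lambda j/80}/6$, by \eqref{eq:N} and $j\ge4$.
\end{proof}

\section{Rounding nearly low-degree unitaries}\label{sec:round}
In this section we prove the following theorem. We start with the constraint that exact trace preservation imposes.

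\thmround*

\subsection{An obstruction to rounding}
For a family $\alpha$ of sets, let $\oplus\alpha$ be the set of elements that lie in an odd number of its members. We say that $\cH$ is \emph{$k$-expanding} if $|{\oplus\alpha}|\ge|\alpha|$ for every $\alpha\subseteq\cH$ with $|\alpha|\le k$. A standard union bound gives large expanding families.

\begin{lemma}\label{lem:expand}
For large $m$ there is a $\sqrt m$-expanding family of $m^{45}$ subsets of $[m]$, each of size at most $201$.
\end{lemma}
\begin{proof}
Generate each set by drawing $201$ independent uniform elements of $[m]$ and keeping those drawn an odd number of times. Fix $t\le\sqrt m$ of the sets. If their symmetric difference has fewer than $t$ elements, then fewer than $t$ values occur exactly once among the $201t$ draws. There are then at most $101t$ distinct values, so at least $100t$ draws repeat an earlier value. This has probability at most $2^{201t}(201t/m)^{100t}\le(Cm^{-50})^t$. The union bound over all choices is at most $\sum_{t\ge1}(Cm^{-5})^t<1$. The case $t=2$ shows that the sets are distinct.
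\end{proof}

\begin{lemma}\label{lem:sidon}
Let $D\ge1$ and let $\cH$ be $4D$-expanding. Let $V$ be a polynomial of degree at most $D$ on $\cube m$, with values in a Hilbert space, such that $\norm{V(x)}=1$ for all $x$. Then for every vector $u$ with $\norm u\le1$,
$$\sum_{S\in\cH}|\Re\langle u,\widehat V(S)\rangle|\le D.$$
\end{lemma}
\begin{proof}
We first build the functional of~\cite{Gri,Sch}. Call a set $G$ with $|G|\le2D$ \emph{derivable} if $G=\oplus\alpha$ for some $\alpha\subseteq\cH$ with $|\alpha|\le4D$. Expansion then gives $|\alpha|\le|G|\le2D$. This $\alpha$ is unique: for a second choice $\alpha'$, the family $\alpha\triangle\alpha'$ has at most $4D$ members and $\oplus(\alpha\triangle\alpha')=\emptyset$, so it is empty. We denote it by $\alpha(G)$. Fix $b\in\cube\cH$. Put $\ell(G)=\prod_{S\in\alpha(G)}b_S$ if $G$ is derivable, and $\ell(G)=0$ otherwise.

For sets of size at most $D$, write $G\sim G'$ if $G\triangle G'$ is derivable. Suppose $G\sim G'\sim G''$. The family $\alpha(G\triangle G')\triangle\alpha(G'\triangle G'')$ has at most $4D$ members and derives $G\triangle G''$. Hence $\sim$ is an equivalence relation, and within a class
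$$\ell(G\triangle G'')=\ell(G\triangle G')\,\ell(G'\triangle G'').$$
Apply the linear functional $\chi_G\mapsto\ell(G)$ to the identity $1=\sum_{G,G'}\langle\widehat V(G),\widehat V(G')\rangle\chi_{G\triangle G'}$. Choosing a representative $G_{\mathcal C}$ in each class $\mathcal C$, we get
$$1=\sum_{\mathcal C}\Big\|\sum_{G\in\mathcal C}\ell(G\triangle G_{\mathcal C})\widehat V(G)\Big\|^2.$$
Keeping only the class of $\emptyset$ shows that
$$F(b):=\sum_{G\sim\emptyset}\widehat V(G)\prod_{S\in\alpha(G)}b_S$$
has norm at most $1$ for every $b\in\cube\cH$.

The relation $\sim$ does not depend on $b$. So $F$ is a multilinear polynomial in $b$ of degree at most $D$, and its linear part is $\sum_{S\in\cH}b_S\widehat V(S)$. By multilinearity, $\norm F\le1$ on $[-1,1]^\cH$. Thus $t\mapsto\Re\langle u,F(tb)\rangle$ is a real polynomial of degree at most $D$ that is bounded by $1$ on $[-1,1]$. By Bernstein's inequality for polynomials, its derivative at $0$ is at most $D$. That derivative is $\sum_Sb_S\Re\langle u,\widehat V(S)\rangle$, and we choose each $b_S$ to match the sign of its term.
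\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}(a)]
Use the parameters of Section~\ref{sec:param} and the family $\cH$ of Lemma~\ref{lem:expand}, so that $j=201$ and $N=m^{45}$. Let $U=U_z$ for a good $z$. Lemma~\ref{lem:taylor} with $L=\lfloor d/804\rfloor$ shows that $U$ is $2^{-\Lambda L/20}$-close to degree $d$, as required.

Put $D=\lfloor\sqrt m/4\rfloor$, which is at least $(2^d/\eps)^{1/50}$ for large $d$. Let $\Phi$ be a channel of degree at most $2D$. Expand its Kraus operators as
$$A_e=\sum_{F,G\subseteq[m]}A_{e,F,G}\otimes X_FZ_G,$$
where $A_{e,F,G}$ acts on the register of the $\gamma_a$. Up to a phase, $X_FZ_G$ is a Pauli string of weight $|F\cup G|$, so only terms with $|G|\le D$ appear. Define
$$A_{e,F}(x)=\sum_G\chi_G(x)A_{e,F,G},\qquad V(x)=(A_{e,F}(x))_{e,F}.$$
We regard $V(x)$ as a vector in a direct sum of matrix spaces, each with the normalized trace inner product. For a unit vector $\phi$ we have $A_e(\phi\otimes\ket x)=\sum_FA_{e,F}(x)\phi\otimes X_F\ket x$, and the vectors $X_F\ket x$ are orthonormal. Trace preservation gives $\sum_{e,F}\norm{A_{e,F}(x)\phi}^2=1$. Averaging over an orthonormal basis of vectors $\phi$ gives $\norm{V(x)}=1$.

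For $a\in[r]$, let $u_a$ have component $\widehat A_e(\gamma_0\otimes I)\gamma_a$ in position $(e,\emptyset)$, and zero in the positions with $F\ne\emptyset$. By \eqref{eq:kraus},
$$\norm{u_a}^2=\widehat\Phi(\gamma_0\otimes I,\gamma_0\otimes I)\le1,\qquad\langle u_a,\widehat V(S)\rangle=\widehat\Phi(\gamma_a\otimes Z_S,\gamma_0\otimes I).$$
By Lemma~\ref{lem:sidon}, the real parts of these $R$ coefficients of $\Phi$ have $\ell_1$-norm at most $rD$. By \eqref{eq:coeff}, the corresponding $\ell_1$-norm for $\Phi_U$ is $\beta_z\theta\sqrt R$. Cauchy--Schwarz now gives
$$\norm{\Phi_U-\Phi}_2\ge\frac{\beta_z\theta\sqrt R-rD}{\sqrt R}\ge4\eps-D\sqrt{r/N}\ge3\eps,$$
where the last step uses $D^2r/\eps^2\le m^{42}\le N$, from \eqref{eq:param}.

Finally, if $W$ is a unitary of degree at most $D$, then $\Phi_W$ is a channel of degree at most $2D$. Since $\norm{\Phi_U-\Phi_W}_2\le2\norm{U-W}_2$, we get $\norm{U-W}_2\ge3\eps/2$.
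\end{proof}

\subsection{Rounding below the threshold}
We first pass to a few qubits by thresholding influences, as in~\cite[Theorem~1.4]{ESP}. We then repair trace preservation one Pauli string at a time.

\begin{proof}[Proof of Theorem~\ref{thm:round}(b)]
Let $M$ have degree at most $d$ and $\norm{U-M}_\op\le\eta=2^{-Cd\Lambda}$. Put $\delta=\eps/10$ and $\Gamma=4d^2(3e)^d$. Let $J$ be the set of qubits $i$ with $\sqrt{\Inf_i(M)}\ge\delta^2/\Gamma$. By \eqref{eq:matinf},
$$|J|\le\Gamma^2/\delta^2,\qquad\sum_{i\notin J}\Inf_i(M)\le\delta^2.$$
Write $M=\sum_QM_Q\otimes Q$, where $Q$ ranges over the Pauli strings outside $J$. Each $M_Q$ has degree at most $d$, and $\norm{U-M_I\otimes I}_2\le\eta+\delta\le2\delta$.

The matrix $\sum_QM_Q^*M_Q$ is the normalized partial trace of $M^*M$. So it equals $I+E$, where $E$ is Hermitian of degree at most $2d$ and $\norm E_\op\le3\eta$. There are at most $(3|J|+1)^{2d}$ strings of weight at most $2d$ on $J$, and $|J|\le2^{O(\Lambda)}$. Hence, if $C$ is large enough,
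$$\kappa:=\sum_P|\widehat E(P)|\le3\eta\,(3|J|+1)^d\le\delta.$$
Factor each $P$ that appears in $E$ as $P=P'P''$, where $P'$ and $P''$ have disjoint supports and weight at most $d$. Put
$$B_P=\sqrt{|\widehat E(P)|/2}\;\big(P'-\sgn(\widehat E(P))P''\big),\qquad\text{so that}\qquad B_P^*B_P=|\widehat E(P)|\,I-\widehat E(P)P.$$
Then $\sum_QM_Q^*M_Q+\sum_PB_P^*B_P=(1+\kappa)I$. Divide all the $M_Q$ and $B_P$ by $\sqrt{1+\kappa}$ and extend them by the identity outside $J$. They become the Kraus operators of a channel $\Phi$ of degree at most $2d$.

Let $A=(M_I\otimes I)/\sqrt{1+\kappa}$, which is one of these Kraus operators. Then $\norm A_2\le1$ and $\norm{U-A}_2\le2\delta+\kappa/2\le5\delta/2$. It follows that $\norm{\Phi_U-\Phi_A}_2\le5\delta$. The matrix $\widehat\Phi-\widehat\Phi_A$ is positive semidefinite with trace $1-\norm A_2^2\le5\delta$, so $\norm{\Phi-\Phi_A}_2\le5\delta$ too. Thus $\norm{\Phi_U-\Phi}_2\le10\delta=\eps$.
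\end{proof}

\section{Learning block-encoded polynomials}
In this section we prove Theorem~\ref{thm:poly}. The lower bound is the case $r=1$ of our construction.

\thmpoly*

\begin{proof}[Proof of the lower bound]
In Section~\ref{sec:family} take $r=1$, $\gamma_0=Y$, $\gamma_1=Z$ and $\theta=5\eps$. Let $k=\lfloor1/(200C_0d\eps^2)\rfloor$ and $m=dk$, so that $w\le1/8$ and $m\le n$. Split $[m]$ into $d$ blocks of size $k$, and let $\cH$ consist of the $k^d$ sets with one element in each block. For good $z$, the polynomial $p=p_{z,1}$ has degree $d$ and is bounded by $1/2$, and $U_z=U_p$. Its Fourier coefficients on $\cH$ form the vector $\theta z/\sqrt R$. Lemma~\ref{lem:query} gives $T\ge k^d/64-3$. If $c$ is small enough, then $k\ge20$, and so $T\ge k^d/128\ge(c/d)^d\eps^{-2d}$.
\end{proof}

For the upper bound we use Hamiltonian simulation.

\begin{fact}[\cite{LC,GSLW}]\label{fact:sim}
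Suppose that a unitary block-encodes $H/B$, where $H$ is Hermitian. With $O(Bt+\log(1/\delta))$ controlled calls to this unitary and its inverse, one can block-encode a matrix within $\delta$ of $e^{-itH}$ in operator norm.
\end{fact}

For $J\subseteq[n]$, let $p_J=\sum_{S\subseteq J}\widehat p(S)\chi_S$ be the average of $p$ over the variables outside $J$. The next lemma combines gradient estimation~\cite{Jor,GAW} with the repetition schedule of robust phase estimation~\cite{KLY}.

\begin{lemma}\label{lem:grad}
Let $p:\cube n\to[-1,1]$ have degree at most $d$. Given $J\subseteq[n]$, $x\in\cube J$ and an integer $k\ge0$, one can use $O(d^22^k)$ queries to output numbers $(g_i)_{i\in J}$ with $\E|g_i-\partial_ip_J(x)|^2\le2\cdot4^{-k}$ for every $i\in J$.
\end{lemma}
\begin{proof}
Put $\varphi_i=\partial_ip_J(x)\in[-1,1]$. For $y\in\cube J$, the polynomial
$$f(t)=p_J((1-t)x+ty)-p_J((1-t)x)$$
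has degree at most $d$, and $f'(0)=\sum_i\varphi_iy_i$. By the Markov brothers' inequality, $f\mapsto f'(0)$ has norm at most $2d^2$ on polynomials of degree at most $d$ with the supremum norm of $[0,1]$. By duality, it is a finite combination of evaluations in $[0,1]$ with total absolute weight at most $2d^2$. Each value of $p_J$ on $[-1,1]^J$ is an average of values of $p$. So there are weights $\omega_y$, independent of $p$, with
$$\sum_i\varphi_iy_i=\sum_{v\in\cube n}\omega_y(v)p(v),\qquad\sum_v|\omega_y(v)|\le B:=4d^2.$$
Controlled on $y$, prepare a state with amplitudes $\sqrt{|\omega_y(v)|/B}$, apply $U_p$, and unprepare a state with amplitudes $\sgn(\omega_y(v))\sqrt{|\omega_y(v)|/B}$. The missing norm of these two states is placed on two different values of a flag register. This block-encodes $H/B$, where $H=\sum_i\varphi_iZ_i$, with one query.

The state $e^{-i2^{l-1}H}\ket+^{\otimes J}$ is a product state whose $i$-th qubit has relative phase $2^l\varphi_i$. By Fact~\ref{fact:sim}, we can prepare it to within $1/100$ with $O(d^22^l)$ queries. For each $l=0,\dots,k$, prepare $C(k-l+1)$ copies. Measure all qubits in the $X$ basis in half of the copies, and in the $Y$ basis in the other half. The total number of queries is $O(d^22^k)$.

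Fix $i$. By Hoeffding's inequality, except with probability $8^{-(k-l+1)}$, level $l$ gives $\cos(2^l\varphi_i)$ and $\sin(2^l\varphi_i)$ to within $1/10$. It then gives an angle within $1/2$ of $2^l\varphi_i$ modulo $2\pi$. Say that $g\in[-1,1]$ \emph{fits} level $l$ if $2^lg$ is within $1/2$ of this angle modulo $2\pi$. Let $g_i$ be a point that fits the longest possible initial run of levels.

Suppose that $\varphi_i$ fits levels $0,\dots,l$. Then so does $g_i$. With $\Delta=g_i-\varphi_i$, each of $\Delta,2\Delta,\dots,2^l\Delta$ is then within $1$ of $2\pi\mathbb Z$. Since $|\Delta|\le2$, induction shows that each of them has absolute value at most $1$, so $|\Delta|\le2^{-l}$. Splitting according to the first level that $\varphi_i$ does not fit, we get
$$\E\Delta^2\le4^{-k}+\sum_{l=0}^k8^{-(k-l+1)}4^{1-l}\le2\cdot4^{-k}.\qedhere$$
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:poly}]
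The algorithm finds the important variables, estimates gradients at a small set of points, and reads off the coefficients.

\emph{Step 1: finding the variables.} Let $\Gamma=d^2e^d$ and $t=\lceil(100\Gamma/\eps^2)^2\rceil$. Apply $U_p$ to $\ket0\ket+^{\otimes n}$. Measure the first qubit in the computational basis and the others in the Hadamard basis. The outcome $(0,S)$ has probability $\widehat p(S)^2$. Repeat this $t$ times, and let $J$ be the union of the sets $S$ seen with first outcome $0$. One trial adds $i$ to $J$ with probability $\Inf_i(p)$. By Fact~\ref{fact:inf},
$$\E|J|\le\sum_i\min(1,t\Inf_i(p))\le\Gamma\sqrt t,\qquad
\E\sum_{i\notin J}\Inf_i(p)\le\sum_i\Inf_i(p)e^{-t\Inf_i(p)}\le\frac\Gamma{\sqrt t}\le\frac{\eps^2}{100}.$$
So with probability at least $23/25$ we have both $|J|\le m:=\lceil25\Gamma\sqrt t\rceil$ and $\norm{p-p_J}_2^2\le\eps^2/4$. We abort if $|J|>m$. Note that $m\le C^d/\eps^2$.

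\emph{Step 2: estimating the derivatives.} There is a multiset $\Omega\subseteq\cube J$ of size at most $2(2m)^{d-1}$ on which any $2d-2$ coordinates are uniformly distributed~\cite{ABI}. The characters of degree at most $d-1$ are therefore orthonormal in $L^2(\Omega)$. Let $k$ be the least integer with $4^k\ge400m/\eps^2$. Apply Lemma~\ref{lem:grad} at every $x\in\Omega$ to get estimates $g_i(x)$. Let $q_i$ be the orthogonal projection of $g_i$, in $L^2(\Omega)$, onto the polynomials of degree at most $d-1$. As $\partial_ip_J$ is such a polynomial,
$$\E\sum_{i\in J}\norm{q_i-\partial_ip_J}_2^2\le\sum_{i\in J}\frac1{|\Omega|}\sum_{x\in\Omega}\E|g_i(x)-\partial_ip_J(x)|^2\le2m4^{-k}\le\frac{\eps^2}{200}.$$
With probability at least $24/25$, the sum on the left is at most $\eps^2/8$.

\emph{Step 3: reading off the coefficients.} For nonempty $S\subseteq J$ and $i=\min S$, we have $\widehat p(S)=\widehat{\partial_ip_J}(S\setminus\{i\})$. We estimate it by $\widehat q_i(S\setminus\{i\})$. These estimates have total squared error at most $\eps^2/8$. We estimate $\widehat p(\emptyset)$ to within $\eps/2$, with probability $24/25$, by $O(1/\eps^2)$ Hadamard tests on $\ket0\ket+^{\otimes n}$. All other coefficients are set to zero.

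With probability at least $21/25$, the squared error of the output is at most $\eps^2/4+\eps^2/8+\eps^2/4<\eps^2$. The number of queries is
$$t+|\Omega|\cdot O(d^2\sqrt m/\eps)+O(1/\eps^2)\le C^d\eps^{-4}+C^{d^2}\eps^{-2d},$$
and the second term dominates because $d\ge2$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{ABI} N.~Alon, L.~Babai and A.~Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{J. Algorithms}, 1986.
\bibitem{ADEP} S.~Arunachalam, A.~Dutt, F.~Escudero Guti\'errez and C.~Palazuelos. Learning low-degree quantum objects. arXiv:2405.10933, 2024.
\bibitem{BY} Z.~Bao and P.~Yao. On testing and learning quantum junta channels. \emph{COLT}, 2023.
\bibitem{CNY} T.~Chen, S.~Nadimpalli and H.~Yuen. Testing and learning quantum juntas nearly optimally. \emph{SODA}, 2023.
\bibitem{DMP} A.~Defant, M.~Masty{\l}o and A.~P\'erez. On the Fourier spectrum of functions on Boolean cubes. \emph{Math. Ann.}, 2019.
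\bibitem{ESP} F.~Escudero Guti\'errez, M.~Saucedo and C.~Palazuelos. Optimal inequalities for completely bounded polynomials and the limitations of quantum query algorithms. arXiv:2609.05201, 2026.
\bibitem{EI} A.~Eskenazis and P.~Ivanisvili. Learning low-degree functions from a logarithmic number of random queries. \emph{STOC}, 2022.
\bibitem{FGGS} E.~Farhi, J.~Goldstone, S.~Gutmann and M.~Sipser. Bound on the number of functions that can be distinguished with $k$ quantum queries. \emph{Phys. Rev. A}, 1999.
\bibitem{GAW} A.~Gily\'en, S.~Arunachalam and N.~Wiebe. Optimizing quantum optimization algorithms via faster quantum gradient computation. \emph{SODA}, 2019.
\bibitem{GSLW} A.~Gily\'en, Y.~Su, G.~H.~Low and N.~Wiebe. Quantum singular value transformation and beyond. \emph{STOC}, 2019.
\bibitem{Gri} D.~Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. \emph{Theoret. Comput. Sci.}, 2001.
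\bibitem{HCP} H.-Y.~Huang, S.~Chen and J.~Preskill. Learning to predict arbitrary quantum processes. \emph{PRX Quantum}, 2023.
\bibitem{Iva} P.~Ivanisvili. Polynomial growth of Bohnenblust--Hille constants on the Hamming cube. arXiv:2609.12427, 2026.
\bibitem{JKMN} Z.~Jiang, A.~Kalev, W.~Mruczkiewicz and H.~Neven. Optimal fermion-to-qubit mapping via ternary trees with applications to reduced quantum states learning. \emph{Quantum}, 2020.
\bibitem{Jor} S.~Jordan. Fast quantum algorithm for numerical gradient estimation. \emph{Phys. Rev. Lett.}, 2005.
\bibitem{Kahane} J.-P.~Kahane. \emph{Some Random Series of Functions}. Cambridge University Press, second edition, 1985.
\bibitem{KLY} S.~Kimmel, G.~H.~Low and T.~Yoder. Robust calibration of a universal single-qubit gate set via robust phase estimation. \emph{Phys. Rev. A}, 2015.
\bibitem{LMN} N.~Linial, Y.~Mansour and N.~Nisan. Constant depth circuits, Fourier transform, and learnability. \emph{J. ACM}, 1993.
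\bibitem{LC} G.~H.~Low and I.~Chuang. Hamiltonian simulation by qubitization. \emph{Quantum}, 2019.
\bibitem{Mon} A.~Montanaro. The quantum query complexity of learning multilinear polynomials. arXiv:1105.3310, 2011.
\bibitem{MO} A.~Montanaro and T.~Osborne. Quantum Boolean functions. \emph{Chicago J. Theoret. Comput. Sci.}, 2010.
\bibitem{NS} N.~Nisan and M.~Szegedy. On the degree of Boolean functions as real polynomials. \emph{Comput. Complexity}, 1994.
\bibitem{Sch} G.~Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. \emph{FOCS}, 2008.
\bibitem{SVZ} J.~Slote, A.~Volberg and H.~Zhang. Tightness of and counterexamples to several quantum estimates. arXiv:2608.04411, 2026.
\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{VZ} A.~Volberg and H.~Zhang. Noncommutative Bohnenblust--Hille inequalities. arXiv:2210.14468, 2022.
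\end{thebibliography}

\end{document}
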